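\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sinc}{\operatorname{sinc}}
\begin{document}

\begin{center}
{\large\bf The spectrum of Sinc kernel Gram matrices\\ and regression at the Nyquist rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- We give a variational formula for every eigenvalue of the Gram matrix of the Sinc kernel. It holds for arbitrary nodes and any bandwidth, and it is exact up to a polynomial factor, although the eigenvalues may be exponentially small. For a random design, it yields the whole spectrum on the logarithmic scale and a central limit theorem for the condition number. For $n$ uniform random nodes at the Nyquist rate, we prove that the proportion of eigenvalues below $\varepsilon$ is asymptotic to $2/\log(1/\varepsilon)$ in the whole range $1\ll\log(1/\varepsilon)\ll\sqrt n$. As a consequence, the optimally tuned Tikhonov estimator recovers a bandlimited signal with mean square error asymptotic to $2/\log(\mathrm{SNR})$. We also obtain the behaviour at zero of the limiting spectral law of square random Vandermonde matrices.

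\section{Introduction}

Consider the regression model $Y_i=f(X_i)+\eta_i$, $1\le i\le n$, with design points in $I=[-1,1]$. The Tikhonov estimator associated with the Sinc kernel $K_c(x,y)=\frac{\sin c(x-y)}{\pi(x-y)}$ is
\begin{equation}\label{tik}
\widehat f^\lambda(x)=\sum_{i=1}^n a_iK_c(x,X_i),\qquad (G+n\lambda I_n)a=Y,\qquad G=[K_c(X_i,X_j)]_{i,j\le n}.
\end{equation}
The small eigenvalues of $G$ govern the stability of this system. They also decide how much of $f$ can be recovered when the noise is weak. For the uniform design, Bousselmi, Dupuy and Karoui \cite{BDK} give the lower bound $\frac12(2n/ec)^{2n}$ for the expected condition number $\kappa_2(G)$ when $n>ec/2$. Their computations show much larger values. Our purpose is to find the true size of all these eigenvalues.

The usual approach, followed in \cite{BDK}, compares $G$ with an integral operator. The $\ell^2$ bounds of \cite{BK} and the relative bounds of \cite{JW,BS} describe the range where the two spectra are close, which does not contain the bottom of the spectrum of $G$. Precise results are known for special geometries: the integral operator \cite{LW}, equispaced nodes \cite{Sl}, and tight clusters \cite{BDGY}, the last with constants that depend on the cluster sizes. The exponential rate of the condition number of Fourier submatrices and Vandermonde matrices is studied in \cite{SU}. For Vandermonde matrices with random nodes, the limiting spectral law is known through its moments \cite{NCV,RD}. In the square case, Tucci and Whiting \cite{TW} bounded the least singular value by $ne^{-C\sqrt n}$ with high probability, and gave numerical evidence that the limiting law has no atom at zero.

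We now describe our results. Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $G$, in increasing order, for arbitrary nodes with mutual distances at least $\delta\le\min(1,1/c)$. Let $m$ be the density obtained by spreading a unit mass over an interval of length $\delta$ around each node, and let $H$ be the Hilbert transform. Theorem \ref{T1} states that, for every $j$,
\begin{equation}\label{main}
\log\frac1{\sigma_j}=\sup_{0\le\varphi\le1}\frac{\big(\int_\R(m-\frac c\pi)\varphi-j+1\big)_+}{\frac1{4\pi}\|H\varphi'\|_{L^1(\R)}}+O\Big(\log\big(2+n+\tfrac1c+\tfrac1\delta\big)\Big),
\end{equation}
with an absolute implied constant. For a random design with bounded density, Theorem \ref{T2} shows that $m$ can be replaced by $n$ times this density, with an error of order $\sqrt n$. In particular, for the uniform design and $n\ge2c/\pi$,
\[
\log\kappa_2(G)=2n\log\cot\frac c{2n}+O_P(\sqrt n),
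\]
and the fluctuations are Gaussian when $c/n$ is fixed in $(0,\pi/2)$.

At the Nyquist rate $n=2c/\pi$ the leading term vanishes, and all small eigenvalues are due to the randomness of the nodes. Theorem \ref{T3} states that, in probability,
\[
\frac1n\#\Big\{j:\ \frac2n\sigma_j<\varepsilon\Big\}\sim\frac2{\log(1/\varepsilon)}\qquad\text{for }1\ll\log(1/\varepsilon)\ll\sqrt n .
\]
It follows that a flat bandlimited signal of unit power, observed in noise of variance $s$, is recovered by \eqref{tik} with error asymptotic to $2/\log(1/s)$. By comparison, as $n\to\infty$ equispaced nodes give an error of order $s$, and a Marchenko--Pastur spectrum would give $\sqrt s$.

Several ideas in the proofs are classical. Constrained equilibrium problems were introduced for discrete orthogonal polynomials by Rakhmanov \cite{Ra}, and used for discrete Zolotarev problems in \cite{BG}. Solving an obstacle problem in the Dirichlet space, and then rounding its measure to the zeros of an entire function, is a known route to the Beurling--Malliavin multiplier theorem \cite{Ko,MP}. The bounds in Lemma \ref{L1}(i) are of Lewy--Stampacchia type, and our low rank approximations are those of the fast multipole method. What we add is that a problem with two obstacles gives one entire function which bounds the spectrum from both sides, and that its dual is the linear problem \eqref{main}.

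Section 2 collects the tools. Section 3 treats arbitrary nodes, Section 4 random designs, and Section 5 the Nyquist rate. Section 6 contains examples.

\section{Mathematical preliminaries}

The letter $C$ denotes constants that may change from line to line. They are absolute in Section 3. Integrals without limits are over $\R$.

\subsection{The half Laplacian and logarithmic potentials}

Let $\Lambda=\frac1{2\pi}H\frac d{dx}$ be the Fourier multiplier $|\xi|/2\pi$. Its quadratic form is
\[
\mathcal E(v)=\frac1{4\pi^2}\iint\frac{(v(x)-v(y))^2}{(x-y)^2}\,dx\,dy .
\]
This form ignores constants, does not increase under truncation, and satisfies
\begin{equation}\label{submod}
\mathcal E(v\vee w)+\mathcal E(v\wedge w)\le\mathcal E(v)+\mathcal E(w).
\end{equation}
Let $\mathcal V$ be the space of real $\varphi\in L^1\cap H^1(\R)$ with $\Lambda\varphi\in L^1$, and let $\mathcal A=\{\varphi\in\mathcal V:0\le\varphi\le1\}$. For $\varphi\in\mathcal V$ we have $\int\Lambda\varphi=0$, and we set
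\[
[\varphi]=\int(\Lambda\varphi)_+=\frac1{4\pi}\|H\varphi'\|_{L^1}.
\]
This norm is invariant under affine changes of variable.

Let $V$ be the Poisson extension of $v\in\mathcal V$ to both half planes. Then $2\pi\Lambda v$ is the $L^2$ limit of $(v-V(\cdot+iy))/y$ as $y\downarrow0$. Hence, for $\varphi\in\mathcal A$,
\begin{equation}\label{sign}
\Lambda\varphi\ge0\ \text{ a.e. on }\{\varphi=1\},\qquad\Lambda\varphi\le0\ \text{ a.e. on }\{\varphi=0\}.
\end{equation}
Plancherel's formula gives
\begin{equation}\label{poisson}
V(z)-V(z')=-2\int\log\Big|\frac{z-t}{z'-t}\Big|\,\Lambda v(t)\,dt,\qquad z,z'\in\mathbb C .
\end{equation}
Likewise, let $r$ be bounded, compactly supported and of integral zero, with potential $h(x)=-2\int\log|x-t|\,r(t)dt$. Then
\begin{equation}\label{stab}
\int r\varphi=\int h\,\Lambda\varphi,\qquad\Big|\int r\varphi\Big|\le2\|h\|_\infty[\varphi],\qquad\varphi\in\mathcal V .
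\end{equation}
Finally, if $\chi\in C_c^\infty$ and $0\le\chi\le1$, then
\begin{equation}\label{cut}
[\chi\varphi]\le[\varphi]+C_\chi,\qquad\varphi\in\mathcal A,
\end{equation}
and $C_\chi$ is unchanged when $\chi$ is dilated. Indeed,
\[
\Lambda(\chi\varphi)(x)-\chi(x)\Lambda\varphi(x)=\frac1{2\pi^2}\,\mathrm{p.v.}\!\int\frac{\chi(x)-\chi(y)}{(x-y)^2}\varphi(y)\,dy .
\]
Outside a large fixed interval $J$ this is $O(x^{-2})$. On $J$ it equals $\frac1{2\pi}\chi'H(\varphi\mathbf 1_{2J})+O(1)$, which is bounded in $L^2(J)$.

\subsection{Gram matrices and probabilistic tools}

The kernel $K_c$ reproduces the Paley--Wiener space $\mathcal B_c\subset L^2(\R)$. Every $g\in\mathcal B_c$ satisfies $|g(z)|\le\sqrt{c/\pi}\,e^{c|\Im z|}\|g\|$. The eigenvalues of $G$ are the nonzero eigenvalues of the form $\sum_i|g(X_i)|^2$ on $\mathcal B_c$. We write
\[
D(L)=\#\{j:\sigma_j<e^{-L}\}.
\]
By interlacing, adding, removing or moving one node changes $D(L)$ by at most one. For independent nodes, the Efron--Stein inequality therefore gives
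\begin{equation}\label{ES}
\operatorname{Var}D(L)\le n .
\end{equation}
We use two other standard results. First, if the supremum of a countable Gaussian family with variances at most $T$ is a.s. finite, then it has finite mean and variance at most $T$. Second, by \cite{KMT}, independent uniform points $x_1,\dots,x_n$ of $[0,n]$ can be coupled with a Brownian motion $W$ so that
\begin{equation}\label{kmt}
\sup_{0\le x\le n}\big|\#\{i:x_i\le x\}-x-\beta(x)\big|=O_P(\log n),\qquad\beta(x)=W(x)-\tfrac xnW(n).
\end{equation}

\section{Eigenvalues of the Gram matrix for arbitrary nodes}

Fix $c>0$, distinct nodes $x_1,\dots,x_n\in I$, and $0<\delta\le\min(1,1/c,\min_{i\ne j}|x_i-x_j|)$. Put
\[
I_i=(x_i-\tfrac\delta2,x_i+\tfrac\delta2),\quad\Omega=\bigcup_iI_i,\quad m=\tfrac1\delta\sum_i\mathbf 1_{I_i},\quad b=m-\tfrac c\pi,\quad R=2+n+\tfrac1c+\tfrac1\delta .
\]
The excess density $b$ is positive on $\Omega$ and negative elsewhere. For $L\ge0$ define
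\[
\mathcal N(L)=\sup_{\varphi\in\mathcal A}\Big\{\int b\varphi-L[\varphi]\Big\}.
\]
We need two lemmas. The first relates $\mathcal N$ to an obstacle problem.

\begin{lemma}\label{L1}
For each $L\ge0$ there is $v=v_L\in\mathcal V$ with $0\le v\le L$ such that, with $\nu=\nu_L=c/\pi+\Lambda v$, the following hold.
\begin{itemize}
\item[(i)] A.e. on $\Omega$, we have $c/\pi\le\nu\le1/\delta$, and $\nu=1/\delta$ where $v<L$. A.e. off $\Omega$, we have $0\le\nu\le c/\pi$, and $\nu=0$ where $v>0$.
\item[(ii)] $\|\Lambda v\|_1\le2n$, $\int v\le R^C$, and $|v(x)-v(x')|\le C\log R$ for $|x-x'|\le\delta$.
\item[(iii)] The quantity $M(L)=\int_\Omega(m-\nu_L)$ satisfies $M(L+1)\le\mathcal N(L)\le M(L)$.
\end{itemize}
\end{lemma}

\begin{proof}
Minimize $\mathcal J(v)=\frac12\mathcal E(v)-\int bv$ over $v\in L^1\cap H^{1/2}$ with $0\le v\le L$. The functional is strictly convex and lower semicontinuous, and $\mathcal J(v)\ge\frac12\mathcal E(v)+\frac c\pi\int v-nL$. So there is a unique minimizer $v$. By truncation, $v$ also minimizes
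\[
\tfrac12\mathcal E(w)-\int_\Omega b\,(w\wedge L)-\int_{\Omega^c}b\,(w\vee0)
\]
over all $w\in L^1\cap H^{1/2}$. Take one-sided derivatives in the directions $\pm\psi$, where $0\le\psi\in C_c^\infty$. We get
\[
b\mathbf 1_{\Omega\cap\{v<L\}}+b\mathbf 1_{\Omega^c}\le\Lambda v\le b\mathbf 1_\Omega+b\mathbf 1_{\Omega^c\cap\{v>0\}},
\]
which is (i).

We have $(\Lambda v)_+\le m$, and $\int\psi(x/T)\Lambda v(x)dx=O(\|v\|_1/T)$ for a cutoff function $\psi$. Letting $T\to\infty$ gives $\|\Lambda v\|_1\le2n$. Since $|\Lambda v|\le1/\delta$, it follows that $v\in\mathcal V$ and $\|v'\|_2^2\le Cn/\delta$. The inequality $\mathcal J(v)\le0$ gives $\frac c\pi\|v\|_1\le n\|v\|_\infty$. Together with $\|v\|_\infty^3\le C\|v\|_1\|v'\|_2^2$, this yields $\|v\|_1\le R^C$. For the last bound in (ii), use \eqref{poisson}, with $|\Lambda v|\le1/\delta$ on $|t-x|\le2n\delta$ and $\|\Lambda v\|_1\le2n$ elsewhere.

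For $\varphi\in\mathcal A$ we have $\int b\varphi=\int(m-\nu)\varphi+\int v\Lambda\varphi\le M(L)+L[\varphi]$. Thus $\mathcal N(L)\le M(L)$.

For the other inequality let $w=v_{L+1}$. Each of the pairs $(v\wedge w,\,v\vee w)$ and $(v\vee(w-1),\,(v+1)\wedge w)$ is admissible for the levels $(L,L+1)$ and has sum $v+w$. By \eqref{submod} and uniqueness, both pairs equal $(v,w)$. Hence $\varphi=w-v\in\mathcal A$.

On $\Omega\cap\{w=L+1\}$ we have $\varphi=1$ and $v=L$, and $\Lambda\varphi\ge0$ by \eqref{sign}. On the rest of $\Omega$, $\Lambda\varphi=m-\nu_L\ge0$, and this vanishes unless $v=L$. On $\Omega^c\cap\{w=0\}$ we have $\varphi=v=0$ and $\Lambda\varphi\le0$. On the rest of $\Omega^c$, $\Lambda\varphi=-\nu_L\le0$, and this vanishes unless $v=0$. Therefore $\int v\Lambda\varphi=L[\varphi]$. Moreover, $m-\nu_{L+1}$ is positive only where $\varphi=1$ and negative only where $\varphi=0$. Consequently
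\[
\int b\varphi=M(L+1)+\int w\Lambda\varphi=M(L+1)+L[\varphi]+\mathcal E(\varphi),
\]
and $\mathcal N(L)\ge M(L+1)$.
\end{proof}

The second lemma rounds $\nu$ to the zeros of an entire function. Put $u(z)=c|\Im z|-\frac12V(z)$, where $V$ is the Poisson extension of $v_L$.

\begin{lemma}\label{L2}
For a.e. $\theta\in(0,1)$ there are a $\frac\delta2$-separated set $Z\subset\R$ and an entire function $F$ with the following properties.
\begin{itemize}
\item[(a)] The number $q(\theta)$ of nodes outside $Z$ satisfies $\int_0^1q(\theta)d\theta=M(L)$. Each such node is at distance at least $\delta/2$ from $Z$ and satisfies $v(x_i)\ge L-C\log R$.
\item[(b)] We have $v=0$ at the points of $Z$ which are not nodes. Every interval $J$ contains at least $c|J|/\pi-2n-3$ points of $Z$.
\item[(c)] With $d(z)=\min(1,4\operatorname{dist}(z,Z)/\delta)$ and an absolute integer $p\ge2$,
\[
(R+|z|)^{-p}d(z)e^{u(z)}\le|F(z)|\le(R+|z|)^pd(z)e^{u(z)},\qquad z\in\mathbb C .
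\]
\end{itemize}
\end{lemma}

\begin{proof}
For $k\in\mathbb Z$ define $y_k$ by $\int_0^{y_k}\nu=k+\theta$. For a.e. $\theta$ these points are uniquely defined. They are $\delta$-separated, and the mean over $\theta$ of their number in a Borel set $A$ is $\int_A\nu$. So each $I_i$ contains at most one of them, and almost surely exactly one if $\int_{I_i}\nu=1$. Almost surely none lies in $\Omega^c\cap\{v>0\}$.

Move each $y_k\in I_i$ to $x_i$, and call the resulting set $Z$. Its number of points in an interval $J$ differs from $\int_J\nu$ by at most $3$. If $x_i\notin Z$, then $\int_{I_i}\nu<1$, so $I_i$ meets $\{v=L\}$. Thus (a) and (b) follow from Lemma \ref{L1}.

The counting function of $Z$ differs from $ct/\pi$ by a bounded amount. Hence
\[
F(z)=e^{u(i)}\lim_{T\to\infty}\prod_{\zeta\in Z,\ |\zeta|<T}\frac{z-\zeta}{i-\zeta}
\]
is entire. By \eqref{poisson}, $u(z)-u(i)=\lim_T\int_{-T}^T\log|\frac{z-t}{i-t}|\,\nu(t)dt$. Put
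\[
k_z(t)=\log\frac{\max(|z-t|,\delta/4)}{|i-t|}.
\]
Since $Z$ is $\frac\delta2$-separated and $\nu\le1/\delta$, we obtain, with symmetric limits,
\[
\log|F(z)|-u(z)-\log d(z)=\sum_{\zeta\in Z}k_z(\zeta)-\int k_z\nu+O(1).
\]
The function $k_z$ vanishes at infinity, has a bounded number of intervals of monotonicity, and satisfies $|k_z|\le C\log(R+|z|)$. Its total variation is therefore at most $C\log(R+|z|)$. Integration by parts proves (c).
\end{proof}

\begin{theorem}\label{T1}
There is an absolute constant $C$ such that, for all nodes, all $c>0$ and all $L\ge0$,
\begin{equation}\label{count}
D(L+C\log R)\le\mathcal N(L)\le D(L-C\log R).
\end{equation}
Consequently, for $1\le j\le n$,
\[
\Big|\log\frac1{\sigma_j}-\ell_j\Big|\le C\log R,\qquad\ell_j=\sup_{\varphi\in\mathcal A\setminus\{0\}}\frac{(\int b\varphi-j+1)_+}{[\varphi]}.
\]
\end{theorem}

\begin{proof}
Fix $\theta$ as in Lemma \ref{L2}, and let $Z_0$ be the set of the $n-q(\theta)$ nodes that belong to $Z$. By (c), the zeros of $F$ are the points of $Z$, and
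\[
|F'(\zeta)|\ge(R+|\zeta|)^{-p}e^{-v(\zeta)/2},\qquad\zeta\in Z.
\]

We first bound $n-q(\theta)$ eigenvalues from below. By (b), there is a monic polynomial $Q$ of degree $p$ whose zeros are distinct points of $Z\cap[2,R^C]$. For $x_i\in Z_0$ put
\[
g_i(z)=\frac{F(z)Q(x_i)}{F'(x_i)(z-x_i)Q(z)}.
\]
By (c), the separation of $Z$ and $0\le v\le L$, we have $|g_i(z)|\le R^Ce^{L/2+c|\Im z|}/(1+|z|)$. Thus $g_i\in\mathcal B_c$ and $\|g_i\|^2\le R^Ce^L$. Also $g_i(x_j)=\delta_{ij}$ on $Z_0$. So the principal submatrix $G_0$ indexed by $Z_0$ satisfies $(G_0^{-1})_{ii}\le\|g_i\|^2$, and its least eigenvalue is at least $R^{-C}e^{-L}$. By interlacing, $D(L+C\log R)\le q(\theta)$.

Next we bound the other eigenvalues from above. Let $g\in\mathcal B_c$ have norm one and vanish on $Z_0$, and let $x_i\notin Z$. Put $Y=R+\int v$, so that $V\le1$ on the lines $|\Im z|=Y$. Let $\Xi(z)=(1+z^2/4Y^2)^{-p}$. Apply the residue theorem in long rectangles whose vertical sides stay at distance at least $\delta/4$ from $Z$. This gives
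\[
\frac{g(x_i)\Xi(x_i)}{F(x_i)}=\frac1{2\pi i}\int_{|\Im z|=Y}\frac{g(z)\Xi(z)\,dz}{F(z)(z-x_i)}-\sum_{\zeta\in Z\setminus Z_0}\frac{g(\zeta)\Xi(\zeta)}{F'(\zeta)(\zeta-x_i)}.
\]
On the two lines, $|g/F|\le C\sqrt c\,(R+|z|)^p$. In the sum, $v(\zeta)=0$. Since $Y\le R^C$, the right side is at most $R^C$ in modulus. By (a) and (c), $|F(x_i)|\le R^Ce^{-L/2}$. Hence $\sum_i|g(x_i)|^2<R^Ce^{-L}$ on the unit sphere of a subspace of codimension $n-q(\theta)$. The min-max principle gives $q(\theta)\le D(L-C\log R)$.

Averaging over $\theta$ and using Lemma \ref{L1}(iii) proves \eqref{count}. For the last assertion, note that for $L\ge0$ we have $\mathcal N(L)>j-1$ exactly when $L<\ell_j$, and that $\sigma_j\le nc/\pi\le R^2$.
\end{proof}

\begin{remark}
For large $c$, a trapezoid equal to $1$ on $I$ with ramps of width $1/c$ has $[\varphi]=\pi^{-2}\log c+O(1)$. This test function produces the Landau--Widom count $2c/\pi+\pi^{-2}L\log c$ of \cite{LW}. Theorem \ref{T1} says that optimizing the test function gives the right count for any nodes, down to the last eigenvalue. It does not resolve eigenvalues of size $R^{O(1)}$.
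\end{remark}

\section{Spectrum and condition number for a random design}

From now on the $X_i$ are independent, with a fixed bounded density $\rho$ on $I$. We assume $n^{-3}\le c\le n^3$ and take $\delta=n^{-3}$. The nodes are $\delta$-separated with probability $1-O(1/n)$, and $\log R=O(\log n)$. Let $h_n$ be the potential of $m-n\rho$.

\begin{lemma}\label{L3}
The sequence $h_n/\sqrt n$ is tight in $C_0(\R)$.
\end{lemma}

\begin{proof}
The potential is harmonic off $[-2,2]$ and vanishes at infinity. By the maximum principle it suffices to work on $[-2,2]$. We have $\E h_n=O(n\sqrt\delta)$. Also $h_n-\E h_n$ is the centred sum of the $k(x-X_i)$, where $k$ is the moving average of $-2\log|\cdot|$ over length $\delta$. In particular $\E h_n(0)^2\le Cn$.

By scaling, $\int|k(t+s)-k(t)|^rdt\le C|s|$ for $r=2,4$. So the centred increments over distance $s$ have fourth moment at most $C(n^2s^2+ns)$. The largest increment between neighbours of the grid of mesh $2^{-l}$ thus has $L^4$ norm at most $C(\sqrt n\,2^{-l/4}+n^{1/4})$. Sum these bounds over the levels $l\ge l_0$ with $2^{-l}\ge n^{-5}$. At smaller distances the increments are $O(1)$, because $\|k'\|_2\le C\delta^{-1/2}$. The modulus of continuity at scale $2^{-l_0}$ therefore has $L^4$ norm at most $C(\sqrt n\,2^{-l_0/4}+n^{1/4}\log n)$. This proves tightness.
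\end{proof}

\begin{theorem}\label{T2}
Put $\gamma=c/n$ and $\Psi(t)=\sup_{\varphi\in\mathcal A\setminus\{0\}}(\int(\rho-\frac\gamma\pi)\varphi-t)_+/[\varphi]$. Then
\begin{equation}\label{lln}
\max_{1\le j\le n}\Big|\log\frac1{\sigma_j}-n\Psi\Big(\frac{j-1}n\Big)\Big|=O_P(\sqrt n).
\end{equation}
For the uniform design and $\gamma\le\pi/2$, we have $\Psi(0)=2\log\cot(\gamma/2)$. If moreover $\gamma\in(0,\pi/2)$ is fixed, then
\[
\frac{\log\kappa_2(G)-2n\log\cot(\gamma/2)}{2\sqrt n}
\]
converges in law to a centred normal variable with variance $\operatorname{Var}\operatorname{arcosh}\frac1{|X_1|\sin\gamma}$.
\end{theorem}

\begin{proof}
By \eqref{stab}, $|\ell_j-n\Psi(\frac{j-1}n)|\le2\|h_n\|_\infty$. So \eqref{lln} follows from Theorem \ref{T1} and Lemma \ref{L3}. Since $c/\pi\le\sigma_n\le nc/\pi$, we also have $\log\kappa_2(G)=\ell_1+O_P(\log n)$.

Now let $\rho=\frac12\mathbf 1_I$ and $a=1/\sin\gamma$. By homogeneity, $\Psi(0)$ is the supremum of the positive part of $\Phi(\psi)=\int(\rho-\gamma/\pi)\psi$ over $0\le\psi\in\mathcal V$ with $[\psi]=1$. Put
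\[
v(x)=2\int_\gamma^{\pi/2}\sqrt{(\sin^{-2}\tau-x^2)_+}\,d\tau .
\]
This function is positive exactly on $(-a,a)$ if $\gamma<\pi/2$, and its unique maximum is then $v(0)=2\log\cot(\gamma/2)$. We use the identities
\[
2\pi\Lambda\sqrt{(r^2-x^2)_+}=1-\frac{|x|\mathbf 1_{|x|>r}}{\sqrt{x^2-r^2}},\qquad\int_{\arcsin(1/|x|)}^{\pi/2}\frac{|x|\sin\tau\,d\tau}{\sqrt{x^2\sin^2\tau-1}}=\frac\pi2\quad(|x|>1).
\]
They show that $e=\gamma/\pi+\Lambda v-\rho$ vanishes a.e. on $[-a,a]$, and that $e(x)\ge\frac1\pi(\gamma-\arcsin\frac1{|x|})$ outside. Hence
\begin{equation}\label{gap}
\Phi(\psi)=\int v\,(\Lambda\psi)_+-\int v\,(\Lambda\psi)_--\int e\psi\le v(0).
\end{equation}
Conversely, let $g(x)=\operatorname{arcosh}(a/|x|)\mathbf 1_{|x|<a}$. This is the Green function, with pole at $0$, of the plane slit along $\{|x|\ge a\}$. So $\Lambda(2g)=\delta_0-\omega$, where $\omega$ is a probability measure on the slits. Direct integration gives $\Phi(2g)=v(0)$. Testing with mollifications of $2g$, we obtain $\Psi(0)=v(0)$ and
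\begin{equation}\label{low}
\ell_1\ge2\int bg=nv(0)+\int h_n\,d(\delta_0-\omega).
\end{equation}

Let $\gamma<\pi/2$ be fixed. We claim that $\Phi(\psi_k)\to v(0)$ forces $\Lambda\psi_k\to\delta_0-\omega$ in the weak$^*$ topology of $C_0(\R)^*$. By \eqref{gap}, $\Lambda\psi_k\to\delta_0$ on $(-a,a)$, and $\psi_k\to0$ in $L^1(|x|>a')$ for every $a'>a$. By \eqref{poisson} and Young's inequality, $\|\psi_k(\cdot+s)-\psi_k\|_2\le C\sqrt{|s|}$. So every subsequence has a further subsequence converging in $L^1$ to some $\psi\in L^2$ supported in $[-a,a]$. The Hilbert transform of $\psi-2g$ is constant on $(-a,a)$. By the inversion formula for the finite Hilbert transform \cite[\S4.3]{Tr}, $\psi-2g=(A+Bx)/\sqrt{a^2-x^2}$ there. This belongs to $L^2$ only if $A=B=0$, which proves the claim.

Finally, with probability tending to one, $\ell_1=\sup_\psi\{n\Phi(\psi)+\int h_n\Lambda\psi\}$. Only those $\psi$ with $\Phi(\psi)\ge v(0)-O_P(n^{-1/2})$ matter. By the claim and Lemma \ref{L3}, \eqref{low} is an equality up to $o_P(\sqrt n)$. Since $\int mg=\sum_ig(X_i)+o_P(\sqrt n)$, the classical central limit theorem concludes the proof.
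\end{proof}

\section{Tikhonov regularized regression at the Nyquist rate}

In this section the design is uniform and $c=\pi n/2$. The points $x_i=n(X_i+1)/2$ are uniform on $[0,n]$. With $\sinc x=\frac{\sin\pi x}{\pi x}$, put
\[
S=\tfrac2nG=[\sinc(x_i-x_j)]_{i,j\le n},\qquad\mathbf k_t=(\sinc(x_i-t))_{i\le n},\qquad t_j=j-\tfrac12 .
\]
Let $D_n(L)$ be the number of eigenvalues of $S$ below $e^{-L}$. By the reproducing property and Shannon's formula,
\[
S=\int\mathbf k_t\mathbf k_t^Tdt=\sum_{j\in\mathbb Z}\mathbf k_{t_j}\mathbf k_{t_j}^T .
\]
We shall first show that $D_n(L)$ is asymptotic to a constant times $n/L$, and then find the constant from a determinant. Three lemmas are needed.

\begin{lemma}\label{L4}
Let $U_T^*=\sup_{\varphi\in\mathcal A}\{\int_0^T\varphi\,dW-[\varphi]\}$, and let $U_T$ be the same supremum over the $\varphi$ supported in $[0,T]$. There is a constant $A_*\in[0,\infty]$ such that $U_T/T$ and $U_T^*/T$ both tend to $A_*$ in probability.
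\end{lemma}

\begin{proof}
The integrals are defined pathwise by parts, and the suprema can be taken over countable dense families. Let $\beta$ be the bridge of $W$ on $[0,T]$, extended by zero. Its piecewise linear interpolants converge to it in $C^{1/3}$, so one of them, $\beta_1$, satisfies $\|H(\beta-\beta_1)\|_\infty\le1/4\pi$. Since $H$ is unitary,
\begin{equation}\label{hilb}
\Big|\int\varphi\,dr\Big|=\Big|\int H\varphi'\,Hr\Big|\le4\pi\|Hr\|_\infty[\varphi]
\end{equation}
for every continuous compactly supported $r$. Thus $0\le U_T\le U_T^*\le|W(T)|+\|\beta_1'\|_1<\infty$. Both variables therefore have finite mean and variance at most $T$.

Test functions supported in adjacent intervals can be added, and $[\cdot]$ is a norm. So $\E U_T$ is superadditive, and $\E U_T/T$ has a limit $A_*\in[0,\infty]$. Now let $\chi$ be the dilate of a fixed cutoff, equal to $1$ on $[0,T]$ and supported in $[-\epsilon T,(1+\epsilon)T]$, and extend $W$ to $\R$. Given $W$ on $[0,T]$, the conditional mean of $\int\chi\varphi\,dW$ is $\int_0^T\varphi\,dW$. By \eqref{cut} and Jensen's inequality, $\E U_T^*\le\E U_{(1+2\epsilon)T}+C_\epsilon$. Hence $\E U_T^*/T\to A_*$ as well, and Chebyshev's inequality finishes the proof.
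\end{proof}

\begin{lemma}\label{L5}
For $L\ge0$, each of the matrices $\int_{\R\setminus[0,n]}\mathbf k_t\mathbf k_t^Tdt$ and $\sum_{t_j\notin[0,n]}\mathbf k_{t_j}\mathbf k_{t_j}^T$ has at most $C(L+\log n)\log n$ eigenvalues above $e^{-L}$.
\end{lemma}

\begin{proof}
Let $\Delta(t)$ be the distance from $t$ to $[0,n]$. Cut $\{1\le\Delta\le n\}$ into $O(\log n)$ intervals on which $\Delta$ varies by a factor at most $2$. On each of them, expand $1/(x-t)$ in powers of $t-t_0$, where $t_0$ is the centre. On $\{\Delta>n\}$, expand it in powers of $x-n/2$. These geometric series have ratio at most $1/3$, and $\sin\pi(x-t)$ has rank two. On the two intervals where $\Delta<1$, use the Taylor series of $\sinc(x-t)$ in $t$.

Keeping $r$ terms gives a kernel of rank $O(r\log n)$, with error at most $C3^{-r}/(1+\Delta(t))$. For either measure in $t$, the squared Hilbert--Schmidt norm of the error is at most $Cn9^{-r}$. It remains to take $r$ of order $L+\log n$.
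\end{proof}

\begin{lemma}\label{L6}
Let $B=[\sinc(x_i-t_j)]_{1\le i,j\le n}$. Then
\[
\log\det(BB^T)=-n\log n+O_P(n),\qquad\log^+\|B^{-1}\|=O_P(\sqrt n).
\]
\end{lemma}

\begin{proof}
Put $P(x)=\prod_i(x-x_i)$, $Q(x)=\prod_{j=1}^n(x-t_j)$ and $U(x)=\int_0^n\log|x-t|dt$. On $[0,n]$, Stirling's formula gives
\[
|Q(x)|=\tfrac1\pi\Gamma(x+\tfrac12)\Gamma(n-x+\tfrac12)|\cos\pi x|\asymp e^{U(x)}|\cos\pi x|,\qquad|Q'(t_j)|\asymp e^{U(t_j)}.
\]
Up to signs of its columns, $B$ is the Cauchy matrix $[1/(x_i-t_j)]$ with rows multiplied by $\cos(\pi x_i)/\pi$. By Cauchy's determinant formula and $\sum_jU(t_j)=\int_0^nU+O(n)$,
\[
\log\det(BB^T)=\sum_{i\ne j}\log|x_i-x_j|-2\sum_iU(x_i)+\int_0^nU+O(n).
\]
Let $k(x,y)=\log|x-y|-\frac1nU(x)-\frac1nU(y)+\frac1{n^2}\int_0^nU$. This kernel has mean zero in each variable and bounded variance, so $\sum_{i\ne j}k(x_i,x_j)=O_P(n)$. The right side above equals
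\[
\sum_{i\ne j}k(x_i,x_j)-\frac2n\sum_iU(x_i)+\frac1n\int_0^nU+O(n).
\]
As $U=n\log n+O(n)$ on $[0,n]$, the first assertion follows.

The formula for the inverse of a Cauchy matrix gives
\[
|(B^{-1})_{ji}|=\frac{\pi|P(t_j)Q(x_i)|}{|\cos(\pi x_i)(x_i-t_j)P'(x_i)Q'(t_j)|}\le\frac C{|x_i-t_j|}\,\frac{|P(t_j)|e^{-U(t_j)}}{|P'(x_i)|e^{-U(x_i)}}.
\]
With probability tending to one, all the points $x_i$ and $t_j$ are $n^{-2}$-separated. Spreading the nodes over their intervals then changes the logarithms by $O(\log n)$. So the last expression is at most $n^Ce^{\|h_n\|_\infty}$, and Lemma \ref{L3} applies.
\end{proof}

\begin{theorem}\label{T3}
If $L=L_n\to\infty$ and $L=o(\sqrt n)$, then $L\,D_n(L)/n\to2$ in mean square.
\end{theorem}

\begin{proof}
By \eqref{ES}, the variance of $LD_n(L)/n$ tends to zero. So convergence in probability and convergence of the mean are equivalent. Steps 1 and 2 show that the limit is $A_*$, and Step 3 shows that $A_*=2$.

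\emph{Step 1: $L\ge\log^3n$.} Transport the measure $m$ to the variable $x$, and put $\alpha(x)=\int_{-\infty}^x(m-\mathbf 1_{[0,n]})$. Then
\[
\mathcal N(L)=\sup_{\varphi\in\mathcal A}\Big\{\int\varphi\,d\alpha-\int_{\R\setminus[0,n]}\varphi-L[\varphi]\Big\}.
\]
Use the coupling \eqref{kmt}, with $\beta$ extended by zero. The function $\alpha-\beta$ is supported in $[-1,n+1]$ and is uniformly $O_P(\log n)$. Its $C^{1/3}$ norm is at most $n^C$ with probability tending to one. Splitting the Hilbert integral at distance $n^{-3C}$ gives $\|H(\alpha-\beta)\|_\infty=O_P(\log^2n)$.

By \eqref{hilb}, replacing $d\alpha$ by $d\beta$ costs a shift of this size in $L$. Replacing $d\beta$ by $\mathbf 1_{[0,n]}dW$ changes the supremum by at most $|W(n)|$. Put $L_\pm=L\pm\log^{5/2}n$. Theorem \ref{T1}, Brownian scaling and the dilation invariance of $[\cdot]$ now give, with probability tending to one,
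\[
L_+U_{n/L_+^2}-|W(n)|\le D_n(L)\le L_-U^*_{n/L_-^2}+|W(n)|,
\]
where $U$ and $U^*$ are built from rescaled copies of $W$. Since $n/L^2\to\infty$, Lemma \ref{L4} shows that $LD_n(L)/n\to A_*$.

\emph{Step 2: $L\le\log^3n$.} Let $N$ be the power of $2$ in $[L^4,2L^4)$, and cut $[0,n]$ into blocks of length $N$. Discard the nodes of the last incomplete block and those within distance $1$ of a multiple of $N$. Their expected number is $o(n/L)$.

Two remaining nodes in different blocks lie in a unique product $J\times J'$ of dyadic intervals of equal length at least $1$, which are not adjacent but have adjacent parents. Such a product contains no pair from a single block. There are $O(n/N)$ of these products for each length up to $N$, and $O(n/|J|)$ for each larger length. Their total number is thus $O(n\log N/N)$. On each product, expand $1/(x-y)$ to $\lceil2L\rceil$ terms as in Lemma \ref{L5}. The remaining matrix is then its block diagonal part plus $E_1+E_2$, where $E_1,E_2$ are symmetric and
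\[
\operatorname{rank}E_1\le C\frac{nL\log N}N=o(n/L),\qquad\E\|E_2\|_{HS}^2\le Cn9^{-2L}.
\]
The expected number of eigenvalues of $E_2$ of modulus above $e^{-L-1}$ is $o(n/L)$. By Weyl's inequalities, $\E D_n(L)$ lies, up to $o(n/L)$, between the sums of the expected block counts at the levels $L+1$ and $L-1$.

Each block differs from a sample of exactly $N$ uniform points by $O(\sqrt N)=o(N/L)$ nodes on average. Therefore
\[
\frac nN\E D_N(L+1)-o(n/L)\le\E D_n(L)\le\frac nN\E D_N(L-1)+o(n/L).
\]
Step 1 applies with $N$ in place of $n$, and gives $L\,\E D_n(L)/n\to A_*$.

\emph{Step 3: the constant.} Put $L_0=\sqrt{n/\log n}$. The sequences in Steps 1 and 2 were arbitrary, so the convergence of the mean is uniform for $\sqrt{\log n}\le L\le L_0$. Using $D_n\le n$ for smaller $L$, and \eqref{ES}, we get
\begin{equation}\label{int}
\frac1{n\log n}\int_0^{L_0}D_n(L)\,dL\longrightarrow\frac{A_*}2\quad\text{in probability}.
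\end{equation}
Let $\widetilde D(L)$ count the eigenvalues of $BB^T$ below $e^{-L}$. The difference $S-BB^T$ is the second matrix of Lemma \ref{L5}. Hence
\begin{equation}\label{comp}
D_n(L)\le\widetilde D(L)\le D_n(L-1)+C(L+\log n)\log n .
\end{equation}
Since $\operatorname{Trace}BB^T\le n$, Lemma \ref{L6} gives
\[
\int_0^\infty\widetilde D(L)\,dL=-\log\det(BB^T)+O(n)=n\log n+O_P(n).
\]
With \eqref{int} and \eqref{comp}, this first shows that $A_*\le2$. It follows that $\widetilde D(L_0)=O_P(\sqrt{n\log n})$. By Lemma \ref{L6}, $\widetilde D$ vanishes beyond a level $O_P(\sqrt n)$. So $\int_{L_0}^\infty\widetilde D=O_P(n\sqrt{\log n})$. Finally, \eqref{comp} gives $\int_0^{L_0}(\widetilde D-D_n)=O(n)$. The limit in \eqref{int} is therefore $1$, and $A_*=2$.
\end{proof}

\begin{remark}
The range of $L$ cannot be extended beyond the order $\sqrt n$, since Theorem \ref{T2} gives $\log(1/\sigma_1)=O_P(\sqrt n)$. The two theorems together show that $\log\kappa_2(G)$ is exactly of order $\sqrt n$, in probability, at the Nyquist rate.
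\end{remark}

We return to the regression problem. Let $f$ be a centred process with covariance $\frac\pi cK_c$, that is, with unit power and flat spectrum on $[-c,c]$. Let the $\eta_i$ be independent and centred, with variance $s$, and assume that signal, noise and design are independent. Then \eqref{tik} with $\lambda=s/2$ is the best linear estimator of $f$. It is the best of all estimators when signal and noise are Gaussian.

\begin{corollary}
Let $c=\pi n/2$, $s\to0$ and $\log(1/s)=o(\sqrt{n/\log n})$. Then
\[
\frac12\int_I\E\big[(\widehat f^{s/2}(x)-f(x))^2\,\big|\,X_1,\dots,X_n\big]dx=\frac{2+o_P(1)}{\log(1/s)}.
\]
\end{corollary}

\begin{proof}
Put $L=\log(1/s)$, and let $S'$ be the first matrix of Lemma \ref{L5}. The left side equals
\[
\frac1n\int_0^n\big(1-\mathbf k_t^T(S+s)^{-1}\mathbf k_t\big)dt=\frac1n\operatorname{Trace}\big(s(S+s)^{-1}\big)+\frac1n\operatorname{Trace}\big(S'(S+s)^{-1}\big).
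\]
Up to an error $ne^{-\sqrt L}$, the first trace lies between $D_n(L+\sqrt L)$ and $D_n(L-\sqrt L)$. By Theorem \ref{T3} it is $(2+o_P(1))n/L$. Each eigenvalue of $S'(S+s)^{-1}$ is at most $1$, and at most $1/s$ times the corresponding eigenvalue of $S'$. By Lemma \ref{L5} at the level $L+\log n$, the second trace is $O((L+\log n)\log n)=o(n/L)$.
\end{proof}

\section{Examples}

\noindent{\bf Example 1:} Let $\mathbf V=n^{-1/2}[e^{2\pi ikx_j/n}]_{0\le k<n,\,1\le j\le n}$ be the square random Vandermonde matrix, and let $\mu_1$ be the limiting spectral law of $\mathbf V^*\mathbf V$, see \cite{RD,TW}. This matrix is unitarily equivalent to the one with entries $\frac{\sin\pi d}{n\sin(\pi d/n)}$, where $d=x_i-x_j$. These entries differ from $\sinc d$ by at most $C\min(1,(n-|d|)^{-1})$. The expected squared Hilbert--Schmidt distance to $S$ is thus $O(\log n)$. By the Hoffman--Wielandt inequality, $S$ has the same limiting law. Since $L_n$ may grow arbitrarily slowly in Theorem \ref{T3},
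\[
\mu_1([0,\varepsilon])\sim\frac2{\log(1/\varepsilon)}\qquad(\varepsilon\to0).
\]
In particular $\mu_1$ has no atom at zero, as the simulations of \cite{TW} suggested.

\medskip\noindent{\bf Example 2:} For the equispaced nodes $-1+(2i-1)/n$, the primitive of $m-\frac n2\mathbf 1_I$ is bounded, so its potential is $O(\log n)$. Theorem \ref{T1}, \eqref{stab} and the value of $\Psi(0)$ give $\kappa_2(G)=n^{O(1)}\cot^{2n}(c/2n)$ for $n^{-3}\le c\le\pi n/2$. This agrees with Slepian's asymptotics \cite{Sl}. By \eqref{lln}, every eigenvalue for uniform random nodes is within a factor $e^{O_P(\sqrt n)}$ of the corresponding eigenvalue for equispaced nodes.

\begin{thebibliography}{99}
\bibitem{BS} D. Barzilai and O. Shamir, Simple relative deviation bounds for covariance and Gram matrices, arXiv:2410.05754.
\bibitem{BDGY} D. Batenkov, B. Diederichs, G. Goldman and Y. Yomdin, The spectral properties of Vandermonde matrices with clustered nodes, \emph{Linear Algebra Appl.} 609 (2021).
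\bibitem{BG} B. Beckermann and A. Gryson, Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method, \emph{Constr. Approx.} 32 (2010).
\bibitem{BK} A. Bonami and A. Karoui, Random discretization of the finite Fourier transform and related kernel random matrices, arXiv:1703.10459.
\bibitem{BDK} B. Bousselmi, J.-F. Dupuy and A. Karoui, Reproducing kernels based schemes for nonparametric regression, arXiv:2001.11213.
\bibitem{JW} M. Jirak and M. Wahl, Relative perturbation bounds with applications to empirical covariance operators, arXiv:1802.02869.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF. I, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975).
\bibitem{Ko} P. Koosis, \emph{The Logarithmic Integral II}, Cambridge University Press, 1992.
\bibitem{LW} H. J. Landau and H. Widom, Eigenvalue distribution of time and frequency limiting, \emph{J. Math. Anal. Appl.} 77 (1980).
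\bibitem{MP} N. Makarov and A. Poltoratski, Beurling--Malliavin theory for Toeplitz kernels, \emph{Invent. Math.} 180 (2010).
\bibitem{NCV} A. Nordio, C.-F. Chiasserini and E. Viterbo, Bandlimited field reconstruction for wireless sensor networks, arXiv:0707.1954.
\bibitem{Ra} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, \emph{Sb. Math.} 187 (1996).
\bibitem{RD} \O. Ryan and M. Debbah, Asymptotic behavior of random Vandermonde matrices with entries on the unit circle, \emph{IEEE Trans. Inform. Theory} 55 (2009).
\bibitem{SU} R. Shah and J. Urschel, On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices, arXiv:2604.15135.
\bibitem{Sl} D. Slepian, Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case, \emph{Bell System Tech. J.} 57 (1978).
\bibitem{Tr} F. G. Tricomi, \emph{Integral Equations}, Interscience, 1957.
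\bibitem{TW} G. H. Tucci and P. A. Whiting, Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices, arXiv:1202.3184.
\end{thebibliography}

\end{document}
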